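# Optimistic Machines: How Small Can Out-of-Bag Residuals Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for bagged learners take their length from Out-of-Bag residuals, and the resulting variance estimate is commonly expected to be too large. This work determines how far it can fall *below* the noise variance when nothing is assumed about the base learner. With probability $1/k$, the Out-of-Bag error can be as small as the risk of an oracle that makes $k$ predictions and is charged only for the best one. Asymptotically, it cannot be smaller with that probability. The smallest possible lower-tail mean is found at every probability level. The bounds hold for all leave-one-out procedures and are attained by uniformly consistent bagged learners. For Gaussian noise, the estimate can be $36\%$ of the true variance half of the time, and the worst asymptotic coverage of a nominal $95\%$ parametric interval around a consistent predictor lies between $0.79$ and $0.87$. If the residuals are centered first, the coverage can tend to zero.

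## 1. Introduction

Bagging procedures such as the Random Forest [2] supply their own measure of uncertainty. Each observation is predicted by the ensemble members that have not seen it, and the spread of these Out-of-Bag residuals determines the length of a prediction interval. Non-parametric intervals of this kind were studied in [4] and [5]. In [3], the Out-of-Bag residual variance was shown to be consistent for $L_2$-consistent forests. Ramosaj [1] built parametric intervals on this estimator and corrected it downwards, because it tends to overestimate the noise variance. He also asked whether the conditions behind these intervals extend to other learners.

Overestimation does hold in expectation, since a prediction that ignores $Y_i$ is uncorrelated with its noise. An interval, however, is computed from one realization of the estimator. This raises the question considered here: *by how much, and with what probability, can Out-of-Bag residuals be smaller than the noise itself?*

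A simple example shows that there is something to determine. Let the responses be independent standard normal variables. Predict $Y_i$ by $\sqrt{2/\pi}$ times the product of the signs of all other responses. With probability $1/2$, every sign is guessed correctly, and the mean squared residual is close to $1-2/\pi\approx0.36$. It is shown below that no learner does better at this probability, and that a consistent bagged learner can do equally well.

Earlier guarantees beyond consistency rely mainly on stability, which was established for Random Forests under tail conditions in [6] and for bagged bounded learners in [7]. Without stability, the jackknife interval can fail completely [8], while modified intervals retain marginal coverage $1-2\alpha$ [8, 9]. Parity and modular sums are known sources of counterexamples for leave-one-out estimates [11] and for training-conditional coverage [10]. In [12], a parity rule attains a sharp bound on the variance of cross-validation. None of these results identifies the worst lower tail of the estimate for a given data distribution. The present work does so by relating it to optimal quantization.

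Several tools are borrowed. Betting on a modular sum, and concentrating wrong guesses on one event, are standard in hat-guessing games [13, 14]. A fractional bound paired with a circular construction also appears in work on independent sets in Cartesian graph powers [15, 16]. The rounding step is systematic sampling [17]. Interpolation on a window of width about $\sqrt n$ is familiar from polynomial approximations of parity [18].

Section 2 introduces the framework. Section 3 states the bounds and their sharpness, Section 4 applies them to prediction intervals, and Section 5 gives numerical values. All proofs are in the Supplement.

## 2. Model Framework and Out-of-Bag Residuals

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be iid copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R$ with $\mathbb E[Y^2]<\infty$, and let $(X_0,Y_0)$ be a further copy. Write

$$Y_i=m(X_i)+\epsilon_i,\qquad m(x)=\mathbb E[Y\mid X=x],\qquad \sigma^2=\mathbb E[\epsilon_1^2].$$

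Unless stated otherwise, the noise may depend on the covariates.

**Definition 1.** Predictions $g_1,\dots,g_n$ are *held out* if each $g_i$ is a measurable function of $X_i$, of $(Z_j)_{j\ne i}$, and of a randomization variable $\Theta$ independent of the data. Their residuals are $\widehat\epsilon_i=Y_i-g_i$.

A *base learner* is a function $T(x;B)$ of a point $x$ and of the observations in a bag $B$, symmetric in those observations. It may depend on $n$ and on the resampling scheme. The infinite ensemble and its Out-of-Bag predictions are

$$m_{n,\infty}(x)=\mathbb E_B[T(x;B)],\qquad m^{OOB}_{n,\infty}(X_i)=\mathbb E_B[T(X_i;B)\mid i\notin B].$$

These predictions are held out. So are leave-one-out predictions, and so are Out-of-Bag predictions from $M<\infty$ bags, with a fixed default value when no bag omits $i$.

An uncentered and a centered variance estimator both appear in [1]:

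$$\widehat\sigma_n^2=\frac1n\sum_{i=1}^n\widehat\epsilon_i^{\,2},\qquad \widetilde\sigma_n^2=\frac1{n-1}\sum_{i=1}^n\Big(\widehat\epsilon_i-\frac1n\sum_{j=1}^n\widehat\epsilon_j\Big)^2.$$

More generally, put $\widehat R_n=n^{-1}\sum_i\ell(\widehat\epsilon_i)$. Throughout, $\ell$ is either the squared loss or a bounded non-negative function that is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$.

**Definition 2.** For $k\in\mathbb N$, the *list risk* is

$$D(k)=\inf_{c_1,\dots,c_k}\mathbb E\Big[\min_{j\le k}\ell\big(Y-c_j(X)\big)\Big],$$

where the infimum runs over measurable functions. For real $\kappa\ge1$, $D(\kappa)$ is defined by linear interpolation. The *lower-tail mean* of a random variable $R\ge0$ at level $\beta\in(0,1]$ is

$$\mathrm{LM}_\beta(R)=\frac1\beta\int_0^\beta F_R^{-1}(u)\,du.$$

Thus $D(1)$ is the Bayes risk, and $\mathrm{LM}_\beta(R)$ averages the lowest fraction $\beta$ of the outcomes of $R$.

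For prediction intervals around a predictor $\widehat m_n$, two conditions from [1] are used.

**Conditions.**

- **(P1)** $\widehat m_n(X_0)-m(X_0)\to0$ in probability.
- **(P2)** The errors are $N(0,\sigma^2)$ with $\sigma>0$ and are independent of the covariates.

Under (P2) and squared loss, $D(\kappa)=\sigma^2d(\kappa)$, where $d(k)$ is the optimal $k$-point quantization error of the standard normal law [19, 20]. The function $d$ is strictly decreasing, with $d(1)=1$ and $d(2)=1-2/\pi$.

## 3. Residual Variance Estimators

### 3.1. A Bound for Every Learner

**Theorem 1.** *Let $\ell$ be bounded. For every $n$, every $\kappa\ge1$ and all held-out predictions,*

$$\mathrm{LM}_{1/\kappa}(\widehat R_n)\ \ge\ D(\kappa)-\|\ell\|_\infty\sqrt{\frac{\log\kappa}{2n}}.\tag{1}$$

*For squared loss and every $L>0$,*

$$\mathrm{LM}_{1/\kappa}(\widehat\sigma_n^2)\ \ge\ D(\kappa)-4L^2\sqrt{\frac{\log\kappa}{2n}}-4\,\mathbb E\big[\epsilon_1^2\mathbf 1\{|\epsilon_1|>L\}\big].\tag{2}$$

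*In both cases, if $r<D(\kappa)$, then $\mathbb P[\widehat R_n\le r]<1/\kappa$ for all $n$ beyond a threshold that does not depend on the learner.*

### 3.2. Sharpness for Consistent Bagged Learners

One might expect averaging over bags, or consistency of the ensemble, to improve this bound. Neither does.

**Assumptions.**

- **(A1)** The law of $X$ has no atoms.
- **(A2)** A bag consists of $a_n$ indices drawn uniformly with or without replacement, where $a_n/\sqrt n\to\infty$. Without replacement, $a_n\le n-1$.

These assumptions include the ordinary bootstrap. An ensemble is called *uniformly consistent* if $\sup_x|m_{n,\infty}(x)-m(x)|\to0$ in probability.

**Theorem 2.** *Assume (A1) and (A2).*

1. *For every real $\kappa\ge1$, there is a uniformly consistent ensemble whose Out-of-Bag residuals satisfy*
$$\mathrm{LM}_{1/\kappa}(\widehat R_n)\longrightarrow D(\kappa).$$
2. *If $\kappa=k$ or $\kappa=1+1/k$ for some $k\in\mathbb N$, there is a uniformly consistent ensemble with*
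$$\liminf_{n\to\infty}\mathbb P\big[\widehat R_n\le D(\kappa)+\eta\big]\ge1/\kappa\qquad\text{for every }\eta>0.$$

Theorems 1 and 2 determine the worst lower-tail mean at every level. They also determine the worst quantile at the levels $1/2,1/3,1/4,\dots$ and $2/3,3/4,4/5,\dots$. The quantile formula does not extend to all levels in between. To state this, define

$$\Pi(r)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup\ \mathbb P\big[\widehat\sigma_n^2\le(r+\eta)\sigma^2\big],$$

with the supremum taken over all held-out predictions.

**Theorem 3.** *Assume (A1) and (P2). Then $\Pi(d(\kappa))\le1/\kappa$ for every $\kappa\ge1$. For every $k\in\mathbb N$,*

$$\Pi\big(d(k)\big)=\frac1k,\qquad \Pi\Big(1-\frac{2}{\pi k}\Big)=\frac{k}{k+1}.$$

*For $3/2<\kappa<2$, the inequality is strict.*

### 3.3. The Effect of Centering

Subtracting the mean residual removes the protection given by Theorem 1.

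**Theorem 4.** *Assume (A1) and (A2), and fix $\alpha\in(0,1)$. There is a uniformly consistent ensemble for which $\widetilde\sigma_n^2\to0$ in probability. For the same ensemble, the distance between the empirical $\alpha/2$- and $(1-\alpha/2)$-quantiles of the Out-of-Bag residuals tends to zero in probability.*

**Remark 1.** The base learners in Theorems 2 and 4 are worst-case constructions. They are tailored to the law of $Z$, may take very large values, and are not CART trees. Nothing here asserts that Breiman's forest behaves in this way. The theorems show that, for general base learners, the $L_2$-consistency used in [1, 3] cannot be replaced even by uniform consistency in probability.

**Remark 2.** For fixed $n$ there are finitely many bags, so the finite ensembles converge almost surely as $M\to\infty$. Theorems 2 and 4 therefore also hold in the sequential limit of [1], and for any $M_n$ growing sufficiently fast.

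## 4. Prediction Intervals

### 4.1. Parametric Prediction Intervals

Let $z=\Phi^{-1}(1-\alpha/2)$ and consider

$$\mathcal C_n=\big[\widehat m_n(X_0)-z\widehat\sigma_n,\ \widehat m_n(X_0)+z\widehat\sigma_n\big].$$

Let $C_n$ be its coverage conditional on the data, $\Theta$ and $X_0$. Its type-I coverage, in the terminology of [1, 4], is $\mathbb E[C_n]$. Put $\psi(s)=2\Phi(z\sqrt s)-1$.

**Corollary 1.** *Assume (P1) and (P2), and let $\widehat\sigma_n^2$ be computed from any held-out predictions. Then, for every $k\in\mathbb N$,*

$$\limsup_{n\to\infty}\mathbb P\big[C_n\le\psi(d(k))\big]\le\frac1k.$$

*Moreover,*

$$\liminf_{n\to\infty}\mathbb E[C_n]\ \ge\ \sum_{k=1}^\infty\frac{\psi\big((k+1)d(k)-k\,d(k+1)\big)}{k(k+1)}.\tag{3}$$

*Under (A1) and (A2), for each $k$ there is a uniformly consistent ensemble with $\liminf_n\mathbb P[C_n\le\psi(d(k))+\eta]\ge1/k$ for every $\eta>0$. With $\widetilde\sigma_n$ in place of $\widehat\sigma_n$, the coverage can tend to zero.*

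### 4.2. Non-Parametric Prediction Intervals

By Theorem 4, the interval formed from the two signed residual quantiles can have vanishing length, and hence vanishing coverage under (P2). The symmetric interval behaves differently. Its half-length $\widehat q_n$ is the $\lceil(1-\alpha)n\rceil$-th smallest absolute residual.

**Corollary 2.** *Assume (P2). For all held-out predictions and $0<s<1$,*

$$\limsup_{n\to\infty}\mathbb P[\widehat q_n\le s\,z\sigma]\le s.$$

*Under (A1) and (A2), if $s>1/k$, there is a uniformly consistent ensemble with $\liminf_n\mathbb P[\widehat q_n\le s\,z\sigma]\ge1/k$.*

### 4.3. Restoring the Nominal Level

The constructions require each prediction to react to the other responses. The usual argument for $K$-fold cross-validation suggests a remedy. Divide the indices into fixed blocks of size at least $b$, and draw bags as unions of blocks. Out-of-Bag predictions within a block then ignore all responses of that block.

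**Proposition 1.** *Suppose the errors are independent of the covariates and the bags are drawn in this way. For every base learner and every number of bags,*

$$\mathbb E\Big(\frac1n\sum_i\epsilon_i^2-\widehat\sigma_n^2\Big)_+\le\frac{\sigma^2}{b},\qquad \mathbb E\Big(\frac1n\sum_i\epsilon_i^2-\widetilde\sigma_n^2\Big)_+\le\frac{2\sigma^2}{b}.$$

*If $b\to\infty$, both parametric intervals have asymptotic type-I coverage at least $1-\alpha$ under (P1) and (P2).*

## 5. Results

The table evaluates Theorem 3 for $\alpha=0.05$, using the quantization errors tabulated in [19]. Each row gives the smallest variance ratio that can be reached asymptotically with the stated probability, and the resulting conditional coverage around a consistent predictor.

| Probability | $\widehat\sigma_n^2/\sigma^2$ | Conditional coverage |
|---|---|---|
| $19/20$ | 0.966 | 0.95 |
| $9/10$ | 0.929 | 0.94 |
| $2/3$ | 0.682 | 0.89 |
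| $1/2$ | 0.363 | 0.76 |
| $1/3$ | 0.190 | 0.61 |
| $1/5$ | 0.080 | 0.42 |
| $1/10$ | 0.023 | 0.23 |

The first eight terms of (3) sum to about $0.792$. Conversely, the ensemble for $k=3$ has asymptotic type-I coverage at most $2/3+\psi(d(3))/3\approx0.869$. The worst asymptotic type-I coverage under (P1) and (P2) therefore lies between $0.79$ and $0.87$.

## 6. Conclusions

Leaving out an observation limits the optimism of a learner, and the limit is the risk of predicting with a list. Bagging and consistency in probability do not improve it. The guarantee applies to uncentered squared residuals and to absolute residual quantiles, and it is lost once a common shift of the residuals is ignored. The exact function $\Pi$ at the remaining levels and the exact worst type-I coverage are not determined here.

## Supplement: Proofs

The following clipping observation is used twice. Replace a prediction $c(x)$ by its projection onto $[m(x)-L,m(x)+L]$. On $\{|\epsilon|\le L\}$, this does not increase the loss, and the resulting squared loss is at most $4L^2$. On $\{|\epsilon|>L\}$, the resulting loss is at most $\|\ell\|_\infty$, or at most $4\epsilon^2$ for squared loss. In particular, the infimum defining $D(k)$ may be restricted to functions with $c_j-m$ bounded.

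### S.1. Proof of Theorem 1

Let $\ell$ be bounded. After adding an independent uniform variable to $\Theta$, choose an event $A$ with

$$\mathbb P[A]=1/\kappa,\qquad \mathbb E[\widehat R_n\mid A]=\mathrm{LM}_{1/\kappa}(\widehat R_n).$$

*Step 1: conditioning hardly changes a typical observation.* Given $A$, the observation $Z_i$ has density $f_i(Z_i)=\kappa\,\mathbb P[A\mid Z_i]$ with respect to its original law. Its total variation distance from that law is $\tau_i=\mathbb E(f_i(Z_i)-1)_+$.

The conditional density of the whole sample is at most $\kappa$, so its relative entropy is at most $\log\kappa$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. The inequalities of Pinsker and Cauchy–Schwarz now give

$$\frac1n\sum_i\tau_i\le\sqrt{\frac{\log\kappa}{2n}}.\tag{4}$$

*Step 2: turning a prediction into a list.* Fix $i$. For $0<t<\kappa$, let $Q(x,t)$ be the $t/\kappa$-quantile of $g_i$ given $X_i=x$. Let $V$ be uniform on $(0,1)$ and independent of everything else, and put

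$$\Lambda=\min\big\{\ell(Y_i-Q(X_i,t)):\ t\in(V+\mathbb Z)\cap(0,\kappa)\big\}.$$

Write $\kappa=k+\theta$ with $k\in\mathbb N$ and $0\le\theta<1$. The grid has $k+1$ points with probability $\theta$, and $k$ points otherwise. Conditioning on $V$ gives $\mathbb E[\Lambda]\ge D(\kappa)$.

*Step 3: comparison.* For $\lambda\ge0$, the set

$$I_\lambda=\{t\in(0,\kappa):\ \ell(Y_i-Q(X_i,t))\le\lambda\}$$

is an interval, because $Q(x,\cdot)$ is monotone and the sublevel sets of $\ell$ are intervals. The grid meets it with conditional probability $\min(1,|I_\lambda|)$. Since $g_i$ and $Y_i$ are independent given $X_i$,

$$|I_\lambda|=\kappa\,\mathbb P[\ell(\widehat\epsilon_i)\le\lambda\mid Z_i].$$

Consequently,

$$\begin{aligned}\mathbb P[\ell(\widehat\epsilon_i)\le\lambda\mid A]&\le\mathbb E\min\big(f_i(Z_i),|I_\lambda|\big)\\&\le\mathbb E\min(1,|I_\lambda|)+\tau_i=\mathbb P[\Lambda\le\lambda]+\tau_i.\end{aligned}$$

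Integration over $0\le\lambda\le\|\ell\|_\infty$ yields $\mathbb E[\ell(\widehat\epsilon_i)\mid A]\ge D(\kappa)-\|\ell\|_\infty\tau_i$. Averaging and (4) prove (1).

For (2), apply (1) to the loss $r\mapsto\min(r^2,4L^2)$. By clipping, its list risk is at least the squared-loss list risk minus $4\mathbb E[\epsilon^2\mathbf 1\{|\epsilon|>L\}]$.

Finally, $\mathbb P[\widehat R_n\le r]\ge1/\kappa$ implies $\mathrm{LM}_{1/\kappa}(\widehat R_n)\le r$. For $r<D(\kappa)$ and large $n$, this contradicts (1), or (2) with $L$ large. ∎

### S.2. Realizing a Modular Sum by Bagging

Lyapunov's theorem is used in the following form [21]. Given finitely many finite atomless measures and $K\in\mathbb N$, the space has a measurable partition into $K$ sets, each carrying the fraction $1/K$ of every measure.

**Lemma 1.** *Assume (A1) and (A2). Let $G$ be a finite abelian group and $N\ge2$ an integer. Let $h:\mathbb R^{p+1}\to G$ and $c:\mathbb R^p\times G\to\mathbb R$ be measurable, with $c(x,u)-m(x)$ bounded. Then there are a uniformly consistent ensemble, $G$-valued variables $U_n$ and events $E_n$ such that*

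$$\mathbb P[E_n,\ U_n=u]\longrightarrow\frac{1-1/N}{|G|}\qquad\text{for every }u\in G,$$

*and, on $E_n$,*

$$m^{OOB}_{n,\infty}(X_i)=c\big(X_i,h(Z_i)+U_n\big)\qquad\text{for all }i.\tag{5}$$

*Proof.* Suppose first that

$$\frac1{|G|}\sum_{u\in G}c(x,u)=m(x)\qquad\text{for all }x.\tag{6}$$

In this case, (5) will be obtained with uniform $U_n$ and with probability tending to one.

*Step 1: labels.* Apply Lyapunov's theorem to the measures $\mathbb P[X\in\cdot,\ h(Z)=u]$. This gives $h':\mathbb R^p\to G$ such that $h'(X)$ is uniform and independent of $h(Z)$. The labels $V_j=h(Z_j)+h'(X_j)$ are iid uniform. Put $U_n=-\sum_jV_j$. For an index set $I$, let $\nu(I)\in\mathbb Z^G$ count the labels in $I$.

*Step 2: interpolation.* For large $n$, choose integers $w_n$ with

$$w_n/\sqrt n\to\infty,\qquad s:=2|G|w_n\le\min(a_n,n/2).$$

Let $\mathcal B$ be the set of integer vectors with $|\nu_u-n/|G||\le w_n$ for all $u$. With probability tending to one, all $n$ leave-one-out count vectors lie in $\mathcal B$. Lagrange interpolation in each variable gives a polynomial $P_x$ of total degree at most $s$ such that

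$$P_x(\nu)=c\Big(x,-\sum_u\nu_u\,u-h'(x)\Big)-m(x)\qquad(\nu\in\mathcal B).$$

Its coefficients are bounded measurable functions of $x$.

Expand $P_x$ in the basis $\prod_u\binom{\nu_u}{\gamma_u}$ with $\sum_u\gamma_u\le s$. At $\nu(I)$, such a basis element counts the subsets of $I$ with count vector $\gamma$. If $|I|=n-1$, each subset of size $j\le s$ lies in exactly $\binom{n-1-j}{s-j}$ subsets of $I$ of size $s$. Hence

$$P_x(\nu(I))=\sum_{S\subset I,\ |S|=s}t(x;S)\qquad\text{whenever }|I|=n-1,$$

where $t(x;S)$ depends only on $x$ and $\nu(S)$.

*Step 3: the base learner.* For $|S|=s$ and $i\notin S$, put $\rho=\mathbb P[S\subset B]$ and $\rho'=\mathbb P[S\subset B\mid i\notin B]$. These numbers do not depend on $S$ or $i$. Also $0<\rho\le\rho'$, because redrawing the occurrences of $i$ cannot remove an element of $S$. Define

$$T(x;B)=m(x)+\frac1{\rho'}\sum_{S\subset B,\ |S|=s}t(x;S),$$

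where $S$ runs over sets of distinct indices. By (A1), distinct indices carry distinct observations almost surely, so $T$ is a symmetric function of the observations in the bag.

Then $\mathbb E_B[T(x;B)\mid i\notin B]=m(x)+P_x(\nu(\{1,\dots,n\}\setminus\{i\}))$. On the event of Step 2, this equals $c(x,U_n+V_i-h'(x))$. Taking $x=X_i$ gives (5).

*Step 4: consistency.* Each $s$-set omits $n-s$ indices. On the same event, therefore,

$$m_{n,\infty}(x)-m(x)=\frac{\rho}{\rho'(n-s)}\sum_{i=1}^n\Big(c\big(x,U_n+V_i-h'(x)\big)-m(x)\Big).$$

The factor in front is at most $2/n$. The empirical law of the $V_i$ tends to the uniform law on $G$. By (6) and the boundedness of $c-m$, the right side tends to zero in probability, uniformly in $x$ and in the value of $U_n$.

*Step 5: removing (6).* For general $c$, let $\bar c(x)=|G|^{-1}\sum_uc(x,u)$. Apply the construction to the group $G\times\mathbb Z_N$, the map $(h,0)$, and the function

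$$c'(x,(u,v))=c(x,u)-N\mathbf 1\{v=0\}\big(\bar c(x)-m(x)\big),$$

which satisfies (6). Let $U_n$ be the first component of the resulting uniform variable. Let $E_n$ be the event that the count vectors lie in $\mathcal B$ and the second component is non-zero. ∎

### S.3. Proof of Theorem 2

For each fixed $u$, the law of large numbers gives

$$\frac1n\sum_i\ell\big(Y_i-c(X_i,h(Z_i)+u)\big)\ \longrightarrow\ R(u):=\mathbb E\,\ell\big(Y-c(X,h(Z)+u)\big)$$

in $L_1$. Since $G$ is finite, the ensemble of Lemma 1 satisfies

$$\mathbb E\big[\mathbf 1_{E_n}|\widehat R_n-R(U_n)|\big]\to0.\tag{7}$$

It suffices to prove each assertion up to an arbitrary tolerance in risk and probability. Letting the tolerances decrease sufficiently slowly with $n$ then gives a single uniformly consistent sequence of ensembles. For $\kappa=1$, take $T=m$.

*Rational list sizes.* Let $\kappa'=k+j/J$ with integers $0\le j<J$, and put $K=J\kappa'$. Choose lists of $k$ and of $k+1$ functions, at bounded distance from $m$, whose risks are within $\eta$ of $D(k)$ and $D(k+1)$. Take $J-j$ copies of the first list and $j$ copies of the second, and sort the $K$ values at each $x$:

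$$c(x,0)\le\dots\le c(x,K-1).$$

For fixed $(x,y)$, the sequence $\ell(y-c(x,u))$ is first non-increasing and then non-decreasing. Its $J$ smallest entries can therefore be taken at consecutive indices. Let $h(x,y)\in\{0,\dots,K-J\}$ be the least index at which such a window starts. The sum over this window is at most the sum obtained by picking the best entry from each of the $J$ copied lists. With $G=\mathbb Z_K$, this gives

$$\frac1J\sum_{u=0}^{J-1}R(u)\le D(\kappa')+\eta.\tag{8}$$

For part 1, take a rational $\kappa'\in(1,\kappa)$ close to $\kappa$, and take $N$ so large that $(1-1/N)/\kappa'>1/\kappa$. The event $A_n=E_n\cap\{U_n\in\{0,\dots,J-1\}\}$ eventually has probability above $1/\kappa$. By (7) and (8),

$$\mathrm{LM}_{1/\kappa}(\widehat R_n)\le\mathbb E[\widehat R_n\mid A_n]\le D(\kappa')+\eta+o(1).$$

Continuity of $D$ and Theorem 1 prove part 1.

For part 2 with $\kappa=k$, take $J=1$ and $j=0$. Then $R(0)\le D(k)+\eta$, and $\mathbb P[E_n,\ U_n=0]\to(1-1/N)/k$.

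*The case $\kappa=1+1/k$.* Take $G=\mathbb Z_{k+1}$. Choose a function $c_*$ and a pair $(c_0,c_1)$, at bounded distance from $m$, whose risks are within $\eta$ of $D(1)$ and $D(2)$. Let $b(Z)\in\{0,1\}$ indicate the better member of the pair.

Apply Lyapunov's theorem to the four measures

$$\mathbb E\big[\ell(Y-c_*(X));\ X\in\cdot,\ b=j\big],\qquad \mathbb E\big[\ell(Y-c_j(X));\ X\in\cdot,\ b=j\big],\qquad j=0,1.$$

This gives $\xi:\mathbb R^p\to G\setminus\{0\}$ whose $k$ level sets divide each measure equally. Put $h(Z)=b(Z)\xi(X)$ and

$$c(x,t)=\begin{cases}c_1(x),&t=0,\\ c_0(x),&t=\xi(x),\\ c_*(x),&\text{otherwise}.\end{cases}$$

Fix $u\ne0$. If $b=0$, the prediction $c(X,h(Z)+u)$ is $c_0(X)$ when $\xi(X)=u$, and $c_*(X)$ otherwise. If $b=1$, it is $c_1(X)$ when $\xi(X)=-u$, and $c_*(X)$ otherwise. Hence

$$R(u)\le\Big(1-\frac1k\Big)D(1)+\frac1kD(2)+\eta=D(\kappa)+\eta.$$

Since $\mathbb P[E_n,\ U_n\ne0]\to(1-1/N)/\kappa$, the claim follows from (7). ∎

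### S.4. Proof of Theorem 3

For $\kappa>1$, apply Theorem 1 at $\kappa'<\kappa$, use $d(\kappa')>d(\kappa)$, and let $\kappa'\uparrow\kappa$. This gives the inequality, which is trivial for $\kappa=1$. Theorem 2 gives the two equalities.

For strictness, normalize $\sigma=1$ and put $\mu=\sqrt{2/\pi}$, so that $d(\kappa)=1-(\kappa-1)\mu^2$ on $[1,2]$. Write

$$\gamma_i=g_i-m(X_i),\qquad \Gamma_i=2\epsilon_i\gamma_i-\gamma_i^2\le\epsilon_i^2.$$

A bar denotes averaging over $i$, so $\widehat\sigma_n^2=\overline{\epsilon^2}-\bar\Gamma$.

Suppose $\Pi(d(\kappa))=1/\kappa$ for some $\kappa\in(3/2,2)$. Since $\overline{\epsilon^2}\to1$ in probability, along a subsequence there are events $A=A_n$ with

$$\mathbb P[A]\ge1/\kappa-o(1),\qquad \bar\Gamma\ge(\kappa-1)\mu^2-o(1)\ \text{ on }A.\tag{9}$$

Regard $A$ as a set of points $\omega=((\epsilon_i),(X_i),\Theta)$. Let $\omega^i$ be $\omega$ with the sign of $\epsilon_i$ reversed. Let $I,J$ be independent uniform indices, independent of $\omega$.

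*Step 1: the sections of $A$.* For a Borel set $S\subset\mathbb R$, put $q=\mathbb P[\epsilon\in S]$, $e=\mathbb E[\epsilon\mathbf 1\{\epsilon\in S\}]$ and

$$\Psi(S,c)=\mu^2q+2ce-c^2q.$$

For $0<q<1$,

$$\mu^2-\Psi(S,c)=q\Big(c-\frac eq\Big)^2+(1-q)\Big(\mu^2-\frac{e^2}{q(1-q)}\Big).\tag{10}$$

Among sets of given mass, half-lines maximize $|e|$. For a half-line ending at $t$, the last ratio is $\varphi(t)^2/[\Phi(t)(1-\Phi(t))]$, the variance explained by splitting at $t$. It tends to zero as $|t|\to\infty$. It attains its maximum $\mu^2$ only at $t=0$, since $\{-\mu,\mu\}$ is the unique optimal two-point quantizer of the normal law [20].

It follows that $\Psi\le\mu^2$, the cases $q\in\{0,1\}$ being immediate. Along any sequence with $\Psi\to\mu^2$, (10) permits only the limit points $1$ and $1/2$ for $q$. In the second case $|e|\to\varphi(0)$, which forces $S$ to approach a half-line ending at zero. Thus $(S,c)$ approaches the set of three pairs

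$$(\mathbb R,0),\qquad ((0,\infty),\mu),\qquad ((-\infty,0),-\mu),\tag{11}$$

where sets are compared by the Gaussian measure of their symmetric difference.

Let $S_i$ be the section of $A$ in the variable $\epsilon_i$. Neither $S_i$ nor $\gamma_i$ depends on $\epsilon_i$. By (9),

$$\mathbb E\,\Psi(S_I,\gamma_I)=\mathbb E\big[\mathbf 1_A(\mu^2+\bar\Gamma)\big]\ge\mu^2-o(1).$$

Hence $(S_I,\gamma_I)$ approaches (11) in probability. With $H_i=\mathbf 1\{\omega\in A,\ \omega^i\notin A\}$, this has three consequences:

- **(a)** $\mathbb P[\omega\notin A,\ \omega^I\notin A]\to0$.
- **(b)** Resampling $|\epsilon_I|$ while keeping its sign changes $\mathbf 1_A$ with probability tending to zero.
- **(c)** $\mathbf 1_A\gamma_I-\mu\,\mathrm{sgn}(\epsilon_I)H_I\to0$ in probability.

*Step 2: most sign changes leave $A$.* By (c), $\mathbf 1_A\Gamma_I-H_I(2\mu|\epsilon_I|-\mu^2)\to0$ in probability. Its positive part is at most $\epsilon_I^2+\mu^2$ and therefore tends to zero in mean. Thus

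$$\mathbf 1_A\bar\Gamma\le\mu^2\bar H+2\mu W+o_P(1),\qquad W=\frac1n\sum_iH_i(|\epsilon_i|-\mu).$$

Now $\mathbb E[W^2]=\mathbb E[H_IH_J(|\epsilon_I|-\mu)(|\epsilon_J|-\mu)]$. Inside $H_IH_J$, replace $|\epsilon_J|$ by an independent copy. Sign changes preserve the law of $\omega$, so (b) applies at each of $\omega$, $\omega^I$ and $\omega^J$. The replacement therefore changes $H_IH_J$ with probability $o(1)$, and it changes the expectation by $o(1)$ by Cauchy–Schwarz. After the replacement, the terms with $I\ne J$ vanish because $\mathbb E|\epsilon_J|=\mu$. Hence $W\to0$ in $L_2$, and (9) gives

$$\bar H\ge\kappa-1-o_P(1)\quad\text{on }A.\tag{12}$$

*Step 3: contradiction.* By (9), both $\omega$ and $\omega^I$ lie in $A$ with probability at least $2/\kappa-1-o(1)$. On this event, apply (12) at both points. At least a fraction $2\kappa-3-o_P(1)$ of the indices $j$ then satisfy $\omega^j\notin A$ and $(\omega^I)^j\notin A$. Therefore

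$$\liminf\ \mathbb P\big[\omega^J\notin A,\ (\omega^J)^I\notin A\big]\ge(2/\kappa-1)(2\kappa-3)>0.$$

Since $(\omega^J,I)$ has the same law as $(\omega,I)$, this contradicts (a). ∎

### S.5. Proof of Theorem 4

Fix $\delta>0$ and integers $J<K$. Represent $G=\mathbb Z_{2K+1}$ by $\{-K,\dots,K\}$. Let $h(Z)$ be the integer in $[-J,J]$ nearest to $\epsilon/\delta$, and put $c(x,u)=m(x)+\delta u$. For $J$ large, the rounding error $\zeta=\epsilon-\delta h(Z)$ satisfies

$$\mathbb E[\zeta^2]\le\delta^2,\qquad \mathbb P[|\zeta|>\delta/2]<\alpha/2.$$

Apply Lemma 1. On $E_n\cap\{|U_n|\le K-J\}$, no addition wraps around, so

$$\widehat\epsilon_i=\zeta_i-\delta U_n\qquad\text{for all }i.$$

Both quantities in the theorem are unaffected by the common shift. On this event, apart from a set of probability $o(1)$, they are therefore at most $2\delta^2$ and $\delta$, respectively. The limiting probability of the event is arbitrarily close to one for large $K$ and $N$. A diagonal choice as in S.3 completes the proof. ∎

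### S.6. Proofs for Section 4

*Proof of Corollary 1.* Put $S_n=\widehat\sigma_n^2/\sigma^2$. The normal density is bounded, so (P1) and (P2) give $C_n=\psi(S_n)+o_P(1)$. The first assertion follows from Theorem 1, applied at $\kappa<k$ as in S.4. The two existence statements follow from Theorems 2 and 4.

For (3), define the step function

$$e(u)=(k+1)d(k)-k\,d(k+1),\qquad \frac1{k+1}<u\le\frac1k.$$

It is the derivative of $\beta\mapsto\beta\,d(1/\beta)$, so $\int_0^\beta e=\beta\,d(1/\beta)$. Since $\beta\sqrt{\log(1/\beta)}$ is bounded, (2) gives

$$\beta\,\mathrm{LM}_\beta(S_n)\ge\int_0^\beta e(u)\,du-o(1)$$

uniformly in $\beta$. For $t>0$, take $\beta_n=\mathbb P[S_n\le t]$. Then

$$\mathbb E\min(S_n,t)\ge\int_0^{\beta_n}e(u)\,du+t(1-\beta_n)-o(1)\ge\int_0^1\min(e(u),t)\,du-o(1).$$

The function $\psi$ is bounded, increasing and concave, with $\psi(0)=0$. Hence $\psi(s)=\int_0^\infty\min(s,t)\,(-\psi''(t))\,dt$. Fatou's lemma yields $\liminf_n\mathbb E\psi(S_n)\ge\int_0^1\psi(e(u))\,du$, which is (3). ∎

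*Proof of Corollary 2.* Use the loss $\ell(r)=\mathbf 1\{|r|>sz\sigma\}$. A union of $k$ intervals of length $2sz\sigma$ has the greatest Gaussian mass when it forms one centered interval. Thus $D(k)=2(1-\Phi(ksz))$. This expression is convex in $k$, so

$$D(\kappa)\ge2(1-\Phi(\kappa sz))>\alpha\qquad\text{for }1\le\kappa<1/s.$$

The events $\{\widehat q_n\le sz\sigma\}$ and $\{\widehat R_n\le\alpha\}$ coincide. Apply Theorem 1 and let $\kappa\uparrow1/s$. If $s>1/k$, then $D(k)<\alpha$, and Theorem 2 gives the second assertion. ∎

*Proof of Proposition 1.* Within one block, let $\boldsymbol\epsilon$ and $\boldsymbol\gamma$ collect the values $\epsilon_i$ and $g_i-m(X_i)$. These vectors are independent. If $P$ projects onto the span of $\boldsymbol\gamma$, then

$$\|\boldsymbol\epsilon-\boldsymbol\gamma\|^2\ge\|\boldsymbol\epsilon\|^2-\|P\boldsymbol\epsilon\|^2,\qquad \mathbb E\|P\boldsymbol\epsilon\|^2\le\sigma^2.$$

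For centered residuals, project onto the span of $\boldsymbol\gamma$ and the constant vector, which gives $2\sigma^2$. Summing over at most $n/b$ blocks proves both bounds. The coverage statement follows from $C_n=\psi(S_n)+o_P(1)$, which holds for either estimator. ∎
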